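# Localizing a Deforming Network from Ranges by Solving Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents in $\mathbb R^d$ measure ranges to their neighbors while the network deforms along $N$ unknown mode shapes. It is shown that the range record of each link yields a linear equation for the trajectories of its endpoints, so that localization needs neither triangles nor a rigid graph. The results assume exact ranges, generic mode shapes, sufficiently varied amplitudes, $N\ge 2d$ and at least two anchors. The amplitudes may be unknown if there are more than $N(N+1)/2$ agents. Solvability is governed by one combinatorial parameter $\lambda$ of the network. A distributed linear iteration recovers all trajectories, exponentially fast and from any initial guess, if and only if $N\ge d\lambda$. For $d\in\{2,3\}$ and $N\ge3d$, the data determine the trajectories if and only if $N>(d-1)\lambda/2$. In particular, three disjoint paths from the anchors to each agent suffice for the linear iteration once $N\ge5d$, in any dimension and for any network size. The constant 5 is sharp.

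*Keywords:* Distributed Algorithms; Network Localization; Global Rigidity.

## 1. Motivations

Once a localization problem has been written as a sparse linear equation, a network can solve it with small local states and without a good initial guess. Mou, Lin, Wang, Fullmer and Morse [1] do this for planar networks in which three disjoint paths lead from the anchors to each agent. Their equations use barycentric coordinates [2, 3], which an agent can compute only if it also knows distances between its neighbors. The paths alone are not enough, since a large network with three links per agent flexes.

This obstacle belongs to the problem itself. A generic static network is localizable exactly when its graph, with the anchors joined to one another, is globally rigid, and computing a realization of a globally rigid graph is NP-hard [4]. In the plane there are combinatorial criteria for the whole network [5, 6] and, since recently, for a single agent [7]. In space there is an algebraic test [6, 8], but we know of no combinatorial criterion for general graphs.

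Many networks are not static. Sensors on a flexible structure, for example, move with its vibration modes. Motion is known to help when agents measure their own displacements [9]. Without such measurements, the closest work we know is that of Tabaghi, Dokmanić and Vetterli [10], who fit polynomial or bandlimited trajectories to ranges by a centralized semidefinite relaxation. We adopt the low-rank deformation model of computer vision [11] and ask which graphs permit recovery. Although the motion is unknown, it makes the problem linear and replaces rigidity by a counting condition, in space as well as in the plane.

Several ideas are borrowed. Relaxing rigid motions to linear maps is the idea behind affine rigidity [12]. Proposition 1 extends Whiteley's theorem on parallel drawings [13], which is its case $d=1$, and adapts his method. The iteration has the form used in bearing-based localization [14]. Theorem 2 uses a degree argument as in [8] and a differentiation argument in the spirit of [6]. Lemma 1 is modeled on computations with Schur squares of codes [15].

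Section 2 states the problem and Section 3 gives the algorithm. Section 4 contains the two criteria, Section 5 applies them, and Section 6 concludes. The lemmas and propositions are proved in Section 7.

*Notation:* $M'$ is the transpose of $M$, and $\circ$ is the entrywise product. $V(\mathbb F)$ is the vertex set of a graph $\mathbb F$, and $\mathbb F[S]$ is the subgraph induced by $S$. An array is *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every array is generic. A matrix whose entries are polynomials over $\mathbb Q$ in an array has its largest rank at generic arrays.

## 2. Problem Formulation

Consider $m$ agents in $\mathbb R^d$, $d\ge2$, linked by a connected undirected graph $\mathbb G$. Let $\mathcal N_i$ consist of $i$ and its neighbors. At sampling times $\tau=1,\dots,T$, agent $i$ is at
$$p_i(\tau)=X_i'f(\tau),\qquad X_i\in\mathbb R^{N\times d},\quad f(\tau)\in\mathbb R^N. \tag{1}$$
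The $n$th rows of the $X_i$ form the $n$th *mode shape*, and $f_n(\tau)$ is its *amplitude*. A rest position counts as a mode with amplitude 1. The deformation need not be small.

Neighbors measure the ranges $r_{ij}(\tau)=|p_i(\tau)-p_j(\tau)|$ exactly. *Anchors* know their own positions at every $\tau$. The other agents, of which there is at least one, are *free* and measure only ranges. The number $N$ is known. Unless stated otherwise we assume the following.

- **A1.** $N\ge2d$. There are at least two anchors, one of which is never at the origin.
- **A2.** No nonzero cubic form vanishes at all of $f(1),\dots,f(T)$.
- **A3.** $X=(X_1,\dots,X_m)$ is generic.
- **A4.** Either the amplitudes are known or $m>N(N+1)/2$.

A2 holds for almost all amplitudes when $T\ge\binom{N+2}{3}$, also under the constraint $f_1\equiv1$. It implies that no nonzero quadratic or linear form vanishes at all samples.

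**Problem 1:** Find a local update rule, with state dimension independent of $m$, by which each free agent recovers its trajectory exponentially fast from an arbitrary initial state. Determine for which graphs the rule succeeds, and for which graphs any method can succeed.

## 3. The Algorithm

The first step is needed only when the amplitudes are unknown. Let $\mathcal F\subset\mathbb R^T$ be the span of the sequences $f_1,\dots,f_N$. The anchor singled out in A1 collects the sequences $r_{ij}^2$ from a nearby tree with $N(N+1)/2$ edges. Let $\mathcal Q$ be their span, and let $u_1,\dots,u_d\in\mathbb R^T$ be the coordinates of this anchor.

**Lemma 1.** *We have*
$$\mathcal F=\{g\in\mathbb R^T:\ u_s\circ g\in\mathcal Q,\ s=1,\dots,d\}. \tag{2}$$
*In any other motion of the form (1) that produces the same data, the amplitudes also lie in $\mathcal F$.*

The anchor solves the linear conditions (2) and sends a basis of $\mathcal F$ through the network, once. A change of basis multiplies all $X_i$ on the left by one invertible matrix, which does not affect the solvability of the equations below. We therefore treat $f$ as known.

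In the second step, the endpoints of each link solve
$$f(\tau)'W_{ij}f(\tau)=r_{ij}(\tau)^2,\qquad \tau=1,\dots,T,$$
for a symmetric matrix $W_{ij}$. By A2 the only solution is
$$W_{ij}=(X_i-X_j)(X_i-X_j)'.$$
Let $P_{ij}$ be the orthogonal projection onto $\ker W_{ij}$. Then
$$P_{ij}(X_i-X_j)=0. \tag{3}$$
This linear equation takes the place of the barycentric equation of [1], and its coefficients come from a single link.

In the third step, each anchor $a$ computes $X_a$ from (1) and keeps $\hat X_a(t)=X_a$. Each free agent starts from any $\hat X_i(1)\in\mathbb R^{N\times d}$ and iterates
$$\hat X_i(t+1)=\hat X_i(t)-\frac1{|\mathcal N_i|}\sum_{j\in\mathcal N_i\setminus\{i\}}P_{ij}\big(\hat X_i(t)-\hat X_j(t)\big). \tag{4}$$
Its estimate of $p_i(\tau)$ is $\hat X_i(t)'f(\tau)$. It transmits $Nd$ numbers per iteration.

## 4. Main Result

Let $\mathbb F$ be a connected graph, and let $\mathcal P$ be a partition of its edges into $q$ nonempty parts with vertex sets $V_1,\dots,V_q$. A *junction* is a vertex that lies in two or more parts. Let $\mathbb B(\mathcal P)$ be the bipartite graph joining each part to its junctions. It is connected, and its number of independent cycles is
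$$\gamma(\mathcal P)=\sum_{j=1}^q(|V_j|-1)-(|V(\mathbb F)|-1).$$
Define
$$\lambda(\mathbb F)=\max_{\mathcal P:\ q\ge2}\ \frac{q-1}{\gamma(\mathcal P)}, \tag{5}$$
with $\lambda=0$ for a single edge. For example, a cycle of length $\ell$ has $\lambda=\ell-1$. A cut vertex gives $\lambda=\infty$. If $\mathbb F$ is 2-connected and $q\ge2$, every part has at least two junctions, so $\gamma\ge1$ and $\lambda$ is finite.

Throughout, $\mathbb H$ denotes $\mathbb G$ with all pairs of anchors joined.

### 4.1. Localization by Linear Equations

**Theorem 1.** *Assume A1–A4. Under (4), all $\hat X_i(t)$ converge to $X_i$ from every initial state if and only if*
$$N\ge d\,\lambda(\mathbb H).$$
*A given free agent has this property if and only if it lies in a connected subgraph $\mathbb F$ of $\mathbb H$ that contains two anchors and satisfies $N\ge d\,\lambda(\mathbb F)$. In both cases convergence is exponentially fast.*

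For a graph $\mathbb F$ with at least one edge, let
$$\mathcal K(\mathbb F)=\{y\in(\mathbb R^N)^{V(\mathbb F)}:\ y_i-y_j\in\operatorname{Im}(X_i-X_j)\text{ for all edges }ij\}.$$
This space contains the *trivial* elements $y_i=X_ic+y_0$, with $c\in\mathbb R^d$ and $y_0\in\mathbb R^N$. They form a subspace of dimension $N+d$, and a trivial element that vanishes at two vertices is zero. Call $\mathbb F$ *locked* if all elements of $\mathcal K(\mathbb F)$ are trivial. A locked graph is connected, since otherwise one component could be translated alone. Theorem 1 rests on two propositions.

**Proposition 1.** *For any integers $N>d\ge1$, generic $X$ and connected $\mathbb F$,*
$$\dim\mathcal K(\mathbb F)=N+\max_{\mathcal P}\big(dq-N\gamma(\mathcal P)\big),$$
*where $q=1$ is allowed. Hence $\mathbb F$ is locked if and only if $N\ge d\,\lambda(\mathbb F)$.*

**Proposition 2.** *Under A1 and A3, complete graphs are locked. If every $y\in\mathcal K(\mathbb H)$ that vanishes at the anchors also vanishes at a free agent $i$, then $i$ lies in a locked subgraph of $\mathbb H$ containing two anchors.*

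To deduce Theorem 1, note that by (3) each column of the stacked error $\hat X-X$ satisfies
$$e(t+1)=(I-D^{-1}L)e(t).$$
Here $D=\operatorname{diag}\{|\mathcal N_i|I_N\}$, taken over the free agents, and $L$ is the symmetric matrix with
$$y'Ly=\sum_{ij\in\mathbb G}|P_{ij}(y_i-y_j)|^2,\qquad y_a=0\text{ at the anchors}.$$
Since $0\preceq L\prec2D$, the error converges exponentially fast to an element of $\ker L$, and every element of $\ker L$ is a fixed point. Moreover, $\ker L$ consists of the elements of $\mathcal K(\mathbb H)$ that vanish at the anchors.

Such elements vanish on every locked subgraph containing two anchors. With Propositions 1 and 2, this proves the statement about a single agent and the sufficiency of $N\ge d\lambda(\mathbb H)$. If $N<d\lambda(\mathbb H)$, then $\mathcal K(\mathbb H)$ has a nontrivial element. It is trivial on the complete graph of anchors, so subtracting a trivial element leaves a nonzero element of $\ker L$. ■

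### 4.2. Localization by Any Method

Call the network *localizable* if $X$ is the only array that produces the given ranges and anchor positions. By Lemma 1, allowing different amplitudes creates no further solutions in the case where they are unknown.

**Theorem 2.** *Assume A1–A4, $d\in\{2,3\}$ and $N\ge3d$. The network is localizable if and only if*
$$N>\frac{d-1}{2}\,\lambda(\mathbb H). \tag{6}$$

Thus the thresholds for (4) and for arbitrary methods differ by a factor of four in the plane and three in space.

An array $Y$ produces the same ranges as $X$ on $\mathbb H$ exactly when it has the same matrices $W_{ij}$, that is, when
$$Y_i-Y_j=(X_i-X_j)O_{ij}\quad\text{on all edges of }\mathbb H \tag{7}$$
for some orthogonal matrices $O_{ij}$. The columns of $Y$ then lie in $\mathcal K(\mathbb H)$. By Proposition 2 the $O_{ij}$ between anchors coincide, so $Y$ can be made to agree with $X$ at the anchors by a map
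$$Y_i\mapsto Y_iO+B,\qquad O\in O(d),\quad B\in\mathbb R^{N\times d}. \tag{8}$$
The network is therefore localizable if and only if every solution of (7) has all $O_{ij}$ equal. Theorem 2 now follows from the next two propositions.

**Proposition 3.** *If (6) fails, then (7) has a solution whose $O_{ij}$ are not all equal. This holds for every $d\ge2$.*

**Proposition 4.** *If $d\in\{2,3\}$, $N\ge3d$ and (6) holds, then every solution of (7) has all $O_{ij}$ equal.*

Both criteria can be checked in time polynomial in $m$ and $N$. By Lemma 3 below, the inequality $\lambda\le N/d$ is decided by the size of a maximal sparse multiset of edges, which the pebble game [16] computes. If $\mathbb H$ has $E$ edges, then $\gamma<2E$. For an integer $\nu$, the inequality $\lambda<\nu$ is therefore equivalent to $\lambda\le\nu-1/(2E)$, which is a test of the same kind.

## 5. Applications

We now return to the connectivity hypothesis of [1]. Paths from the anchors to an agent are called disjoint if they share only that agent.

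### 5.1. Three Disjoint Paths

**Proposition 5.** *Let $\mathbb F$ be 2-connected. Suppose it has a vertex $o$ such that $\mathbb F$ stays connected when any two vertices other than $o$ are deleted. Then $\lambda(\mathbb F)<5$.*

If three disjoint paths lead from the anchors to each free agent, then $\mathbb H$ stays connected after the deletion of any two vertices. Theorems 1 and 2 give the following.

**Corollary 1.** *Assume A1–A4, and suppose three disjoint paths lead from the anchors to each free agent. If $N\ge5d$, then (4) localizes every agent exponentially fast. If $d\in\{2,3\}$, the network is already localizable when $N\ge3d$.*

So ten modes suffice for (4) in the plane and fifteen in space, even when every agent has only three links and the network has no triangles.

The bound $5d$ is sharp. Take a 3-connected cubic graph on $v$ vertices, replace each vertex by a triangle, and let one triangle be the anchors. The result is 3-connected. Its partition into the triangles and the remaining single edges has $q=5v/2$ and $\gamma=v/2+1$. For any $N<5d$, the condition of Theorem 1 therefore fails when $v$ is large.

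### 5.2. Stationary Anchors

Under A3 the anchors move with the network. Anchors at rest can be handled with one more mode.

**Corollary 2.** *Suppose the amplitudes are known and satisfy A2 with $f_1\equiv1$. Suppose the anchors are stationary, any $d+1$ of them are affinely independent, and the array of the free agents is generic. If $d+1$ disjoint paths lead from the anchors to each free agent and $N\ge5d+1$, then (4) localizes every agent exponentially fast.*

To see this, take $y\in\ker L$ and write $y_i-y_j=(X_i-X_j)c_{ij}$ on every link with a free endpoint. Let $C$ be a connected component of the graph of free agents. Form $\mathbb F$ from $C$ by adding one vertex $o$, joined to each agent of $C$ that has an anchor as a neighbor. Then $\mathbb F$ is a single edge or satisfies the hypotheses of Proposition 5.

Delete the first row of every $X_i$ and $y_i$. All anchors now carry the zero matrix, so the array on $\mathbb F$ is a translate of a generic one with $N-1\ge5d$ rows. By Proposition 1, all $c_{ij}$ on links meeting $C$ equal one vector $c$.

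Restoring the first row, we find that $y_i-X_ic$ is constant on $C$ and its adjacent anchors. Hence $p_a'c$ has the same value at these anchors. There are at least $d+1$ of them, so $c=0$ and $y=0$ on $C$. Thus $\ker L=0$. ■

## 6. Conclusion

For a network that deforms along generic modes, we have reduced range-only localization to linear equations and found exactly when they determine each agent. In the plane and in space, with $N\ge3d$, we have also found exactly when the network is localizable. The analysis assumes that model (1) and the measurements are exact, and it gives no bound on sensitivity to noise. We have not proved that (6) is sufficient for $d\ge4$ or $N<3d$, and we have no efficient algorithm between the two thresholds.

## 7. Appendix

**Proof of Lemma 1:** The differences $X_i-X_j$ along a tree form a generic array, and the matrices $\Delta\Delta'$ with $\Delta\in\mathbb R^{N\times d}$ span the symmetric matrices. The $W_{ij}$ of the tree are therefore a basis of the symmetric matrices. So $\mathcal Q$ consists of all quadratic forms evaluated at the samples, and by A2 it has dimension $N(N+1)/2$. This gives the inclusion $\subset$ in (2).

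Write $u_s=\ell_s(f)$, where the linear forms $\ell_s$ are independent. Suppose $u_s\circ g=Q_s(f)$ for quadratic forms $Q_s$. The cubic $\ell_1Q_s-\ell_sQ_1$ vanishes at all samples, so it is zero. Taking $s=2$ shows that $Q_1=\ell_1\ell$ for a linear form $\ell$, and then $Q_s=\ell_s\ell$ for all $s$. Since the anchor is never at the origin, $g=\ell(f)\in\mathcal F$.

Finally, let $\tilde{\mathcal F}$ be the span of the amplitudes of another motion with the same data. Products of its elements span a space that contains $\mathcal Q$ and has dimension at most $N(N+1)/2$, so this space is $\mathcal Q$. Since each $u_s$ lies in $\tilde{\mathcal F}$, (2) gives $\tilde{\mathcal F}\subset\mathcal F$. ■

The next two lemmas need only $N>d\ge1$ and generic $X$. Let $\rho(\mathbb F)=N|V(\mathbb F)|-\dim\mathcal K(\mathbb F)$ be the rank of the equations defining $\mathcal K(\mathbb F)$. It is subadditive over unions of edge sets, and
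$$\rho(\mathbb F)\le N|V(\mathbb F)|-N-d, \tag{9}$$
with equality exactly when $\mathbb F$ is locked. A multiset $M$ of edges is *sparse* if every set $S$ of two or more vertices contains at most $N|S|-N-d$ of its members. Such a set $S$ is *tight* if equality holds.

**Lemma 2.** *If $M$ is a sparse multiset of edges of $\mathbb F$, then $\rho(\mathbb F)\ge|M|$.*

**Proof of Lemma 2:** Give each member $e=ij$ of a multiset a vector $g_e\in\mathbb R^N$ and the equation
$$g_e'(y_i-y_j)=0. \tag{10}$$
By Nash-Williams' theorem [17], a multiset with at most $N(|S|-1)$ members in every nonempty vertex set $S$ splits into $N$ forests. Taking $g_e$ to be the $n$th unit vector on the $n$th forest makes the equations (10) independent. They are therefore independent for generic $g_e$.

This applies to $M$, and also to $M$ with $d$ further copies of any one edge. Fix generic vectors for $M$, and let $\mathcal S$ be the solution space of (10). It follows that $\mathcal S$ has codimension $|M|$, and that for every edge $ij$ of $\mathbb F$ the map $y\mapsto y_i-y_j$ has rank at least $d$ on $\mathcal S$.

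Choose $y^1,\dots,y^d\in\mathcal S$ and put $\tilde X_i=[y_i^1\ \cdots\ y_i^d]$. For almost every choice, all edge differences $\tilde X_i-\tilde X_j$ have rank $d$. Their images are orthogonal to the corresponding $g_e$, so the space $\mathcal K(\mathbb F)$ formed from $\tilde X$ is contained in $\mathcal S$.

Whenever all edge differences have rank $d$, $\mathcal K(\mathbb F)$ is isomorphic to the solution space of the system $y_i-y_j=(X_i-X_j)c_{ij}$ in the unknowns $(y,c)$. That space is smallest at generic $X$. Hence $\dim\mathcal K(\mathbb F)\le\dim\mathcal S$. ■

**Lemma 3.** *Let $M$ be a maximal sparse multiset of edges of $\mathbb F$. Distinct maximal tight sets share at most one vertex, every edge lies in exactly one of them, and each induces a locked subgraph. Moreover,*
$$\rho(\mathbb F)=|M|=\sum_S\rho(\mathbb F[S]),$$
*where the sum is over the maximal tight sets.*

**Proof of Lemma 3:** Let $\iota(S)$ count the members of $M$ in $S$. Since $\iota(S_1\cup S_2)\ge\iota(S_1)+\iota(S_2)-\iota(S_1\cap S_2)$, two tight sets that share two vertices have a tight union. Every edge lies in a tight set, because otherwise a copy of it could be added to $M$. For tight $S$, Lemma 2 and (9) give $\rho(\mathbb F[S])=\iota(S)$, so $\mathbb F[S]$ is locked. Finally,
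$$|M|\le\rho(\mathbb F)\le\sum_S\rho(\mathbb F[S])=|M|.\qquad ■$$

**Proof of Proposition 1:** For any partition, subadditivity and (9) give
$$\rho(\mathbb F)\le\sum_j\big(N(|V_j|-1)-d\big)=N\big(\gamma(\mathcal P)+|V(\mathbb F)|-1\big)-dq.$$
The partition in Lemma 3 attains equality. ■

**Proof of Proposition 2:** On a triangle $ijk$, write $y_i-y_j=(X_i-X_j)c_{ij}$, and similarly for the other edges. Then
$$(X_i-X_j)(c_{ij}-c_{ik})+(X_j-X_k)(c_{jk}-c_{ik})=0.$$
Since $N\ge2d$, the matrix $[X_i-X_j\ \ X_j-X_k]$ has rank $2d$, so the three vectors $c$ coincide. Hence complete graphs are locked.

Now let $i$ be as in the statement, and fix two anchors $a,b$. Every element of $\mathcal K(\mathbb H)$ is trivial on the anchors, and therefore on the anchors together with $i$. Adding the edges $ia$ and $ib$ thus leaves $\rho(\mathbb H)$ unchanged. Take $M$ as in Lemma 3 for $\mathbb H$. By Lemma 2, adding a copy of $ia$, $ib$ or $ab$ to $M$ destroys sparsity. So each of these pairs lies in a maximal tight set.

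Suppose the three sets are distinct. They then meet pairwise in the single vertices $i,a,b$, and their union $U$ satisfies
$$\iota(U)\ge N|U|-3d\ge N|U|-N-d.$$
So $U$ is tight, contradicting maximality. Hence one tight set contains $i,a,b$, and it induces a locked subgraph. ■

For Propositions 3 and 4, orient the edges of $\mathbb H$, and let $Z$ be the signed incidence matrix between a basis of cycles and the edges. For a family $S=(S_e)$ of skew-symmetric $d\times d$ matrices, define
$$(\mathcal A_XS)_C=\sum_{e=(i,j)}Z_{Ce}(X_i-X_j)S_e$$
for each basis cycle $C$. Constant families lie in $\ker\mathcal A_X$. Call $X$ *stiff* if the kernel contains no others.

Let $\mu(X)=(W_{ij})_{ij\in\mathbb H}$, and let $\Gamma$ be the group of maps (8). Suppose all edge differences have rank $d$. A variation $\delta X$ is then in the kernel of the derivative of $\mu$ exactly when $\delta X_i-\delta X_j=(X_i-X_j)S_{ij}$ with each $S_{ij}$ skew-symmetric. So $X$ is stiff exactly when this kernel is the tangent space of the orbit $\Gamma X$.

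**Proof of Proposition 3:** Suppose all solutions of (7) have equal $O_{ij}$, so that the fiber of $\mu$ through $X$ is $\Gamma X$. Since $\mu$ has constant rank near the generic point $X$, it follows that $X$ is stiff.

Because (6) fails, some partition with $q\ge2$ satisfies
$$\binom d2(q-1)\ge Nd\,\gamma. \tag{11}$$
Put $O_1=I$ and let $O_2,\dots,O_q\in SO(d)$. We ask for $Y$ and $B_1,\dots,B_q$ with $Y_i=X_iO_j+B_j$ whenever $i\in V_j$. They exist exactly when the matrices $X_iO_j$, placed on the edges of $\mathbb B(\mathcal P)$, have alternating sum zero around each of its cycles. Write this condition as $\Psi=0$, where
$$\Psi:SO(d)^{q-1}\to\mathbb R^{Nd\gamma}.$$
By assumption, the identity is the only zero of $\Psi$. By stiffness, the derivative of $\Psi$ there is injective. So equality holds in (11), and $0$ is a regular value with exactly one preimage. This is impossible, because a smooth map from a closed manifold to a Euclidean space of the same positive dimension has degree zero modulo 2. ■

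A *split* at a vertex $v$ divides the edges at $v$ into two nonempty classes. Let $\chi_e$ be $1$ or $-1$ for a first-class edge that leaves or enters $v$, respectively, and $0$ for all other edges. Put $\eta=Z\chi$. For a matrix $\Delta$, write $\eta\otimes\Delta$ for the family $(\eta_C\Delta)_C$.

**Lemma 4.** *Let $d\in\{2,3\}$, $N\ge3d$ and $\lambda(\mathbb H)<\nu:=2N/(d-1)$. Then a generic $X$ is stiff. Moreover, for every split and every nonzero $w\in\mathbb R^d$,*
$$\eta\otimes zw'\notin\operatorname{Im}\mathcal A_X\quad\text{for some }z\in\mathbb R^N. \tag{12}$$

**Proof of Lemma 4:** Note that $\nu$ is an integer and $\mathbb H$ is 2-connected. For $\xi\in\mathbb R^m$, put $A(\xi)=Z\operatorname{diag}\{\xi_i-\xi_j\}$, with the diagonal indexed by the edges. For an array $\Xi\in(\mathbb R^\nu)^m$ with coordinates $\xi^1,\dots,\xi^\nu$, let $A(\Xi)$ be the stack of the blocks $A(\xi^1),\dots,A(\xi^\nu)$.

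*Step 1.* For generic $\Xi$, Proposition 1 with $(\nu,1)$ in place of $(N,d)$ shows that $\ker A(\Xi)$ consists of the constants. We claim that no vector with $\eta$ in one block and zero in the others lies in $\operatorname{Im}A(\Xi)$.

Suppose one does. This is a rank condition, so it holds throughout a neighborhood of $\Xi$, and by symmetry it holds for each block. For every $z\in\mathbb R^\nu$ there are then scalars $s_e$ such that the vectors $s_e(\Xi_i-\Xi_j)+\chi_ez$ sum to zero around all cycles. These vectors therefore equal $y_i-y_j$ for some $y$, which can be chosen linear in $z$ and smooth in $\Xi$.

Form $\mathbb H^*$ by moving the first-class edges from $v$ to a new vertex $v^*$. Set $\Xi_{v^*}=\Xi_v$ and $y_{v^*}=y_v-z$. Then $y\in\mathcal K(\mathbb H^*)$. Trivial elements agree at $v$ and $v^*$, so $\dim\mathcal K(\mathbb H^*)\ge2\nu+1$ at this array.

For small $z$, the array $\Xi+y$ has the same edge directions, and hence the same space $\mathcal K(\mathbb H^*)$. The map $(\Xi,z)\mapsto\Xi+y$ has an invertible derivative at $z=0$, so its image contains a generic array on $\mathbb H^*$. Since $\mathbb H^*$ is connected, Proposition 1 gives a partition with $q-\nu\gamma^*\ge\nu+1$, where $\gamma^*\ge0$ is computed in $\mathbb H^*$. In $\mathbb H$ the same partition has $\gamma\le\gamma^*+1$. Thus $q\ge2$ and $q-1\ge\nu\gamma$, contradicting $\lambda(\mathbb H)<\nu$.

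*Step 2.* Let $e_n$ be the $n$th unit vector of $\mathbb R^N$. Consider the linear system
$$\mathcal A_XS^{(n)}=\eta\otimes e_nw',\qquad n=1,\dots,N, \tag{13}$$
in the unknowns $w,S^{(1)},\dots,S^{(N)}$. The lemma says that its only solutions have $w=0$ and every $S^{(n)}$ constant. These are solutions for all $X$, so it suffices to find one array for which there are no others.

Give each mode $n$ a *type* $(k,l)$, an ordered pair of distinct axes. Let its $k$th coordinate be $\alpha_n\in\mathbb R^m$ and its $l$th coordinate be $\varepsilon\beta_n$, where the $\alpha_n,\beta_n$ are jointly generic. If $d=3$, let the remaining coordinate $h$ be zero. Write $S^{kl}=-S^{lk}$ for the vector of $(k,l)$ entries of the $S_e$. The entries $(n,l)$, $(n,k)$ and $(n,h)$ of $\mathcal A_XS$ are, respectively,
$$A(\alpha_n)S^{kl},\qquad \varepsilon A(\beta_n)S^{lk},\qquad A(\alpha_n)S^{kh}+\varepsilon A(\beta_n)S^{lh}.$$
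In (13), divide the rows $(n,k)$ by $\varepsilon$, substitute $w=\varepsilon\tilde w$, and let $\varepsilon\to0$. In the limit, a mode of type $(k,l)$ contributes two blocks acting on $S^{kl}$ and, if $d=3$, one block acting on $S^{kh}$. The right side of the $n$th equation becomes $\tilde w_k\eta$ in the block $A(\beta_n)$ and zero elsewhere.

Choose the types so that each unordered pair of axes receives $\nu$ blocks and each axis is the first entry of some type. For $d=2$, use both types. For $d=3$, divide the modes into triples of types $(1,2),(2,3),(3,1)$ and pairs of types $(2,1),(3,1)$, with at least one triple. A triple gives every pair of axes three blocks, and a pair gives every pair of axes two.

Up to signs, the limiting system now decouples into systems with matrices $A(\Xi)$, each $\Xi$ being generic. Step 1 forces $\tilde w=0$ and all $S^{(n)}$ constant. Rank cannot drop under small perturbations, so the same holds for small $\varepsilon\ne0$. ■

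**Proof of Proposition 4:** Suppose (7) has a solution whose $O_{ij}$ are not all equal. Let $\mathcal P$ be the partition into maximal connected edge sets on which $O_{ij}$ is constant. Then $q\ge2$, and $Y_i=X_iO_j+B_j$ on $V_j$. Parts that share a vertex have different $O_j$. They cannot share a second vertex, since all differences $X_u-X_v$ have rank $d$.

*Step 1: some junction lies in exactly two parts.* Let $\mathbb H^+$ be the union of the complete graphs on $V_1,\dots,V_q$. The columns of $Y$ lie in $\mathcal K(\mathbb H^+)$. Apply Lemma 3 to $\mathbb H^+$. Each maximal tight set induces a locked subgraph, which is therefore connected and carries a single matrix $O_j$. So it lies within one of the complete graphs.

Complete graphs are locked, so Lemma 3, subadditivity and (9) give
$$\sum_j\big(N(|V_j|-1)-d\big)\le\rho(\mathbb H^+)\le N(m-1)-d.$$
Hence $N\gamma\le d(q-1)$, and $N\ge3d$ gives $\gamma<q/3$.

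Let $J$ be the number of edges of $\mathbb B(\mathcal P)$. Every part has at least two junctions, so $J\ge2q$. If every junction lay in three or more parts, then $\gamma\ge J-q-J/3+1>q/3$. Therefore some junction $v$ lies in exactly two parts, say parts 1 and 2. They define a split at $v$.

*Step 2: a smooth family of solutions.* We use standard facts on semialgebraic sets [18]. The arrays for which (7) has a solution with partition $\mathcal P$ form a semialgebraic set defined over $\mathbb Q$. It contains a generic point, so it has nonempty interior. By semialgebraic choice and generic smoothness, such a solution $Y(X)$ can be chosen smoothly on some open set $\mathcal O$. By Lemma 4 we may shrink $\mathcal O$ so that its arrays are stiff and have edge differences of rank $d$.

Let $\mathcal B$ be the set of arrays with edge differences of rank $d$ for which (12) fails for our split and some $w\ne0$. It is semialgebraic over $\mathbb Q$ and contains no generic point, so $\dim\mathcal B<Ndm$. It is invariant under $\Gamma$, which acts freely on it. Hence
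$$\dim\mu(\mathcal B)<Ndm-\dim\Gamma.$$
On $\mathcal O$ the map $\mu$ has rank $Ndm-\dim\Gamma$. We may therefore choose $X\in\mathcal O$ with $\mu(X)\notin\mu(\mathcal B)$. Then $Y=Y(X)$ satisfies (12) for every $w\ne0$.

*Step 3: differentiation.* Vary $X_v$ alone, in a direction $\Delta\in\mathbb R^{N\times d}$. Differentiating (7) gives
$$\delta Y_i-\delta Y_j=(\delta X_i-\delta X_j)O_{ij}+(Y_i-Y_j)S_{ij},$$
where $S_{ij}=O_{ij}'\,\delta O_{ij}$ is skew-symmetric. Sum this around each basis cycle. The left side cancels. The edges at $v$ carry only $O_1$ and $O_2$, so
$$0=\eta\otimes\Delta(O_1-O_2)+\mathcal A_YS.$$
Choose $u\in\mathbb R^d$ with $w':=u'(O_1-O_2)\ne0$, and take $\Delta=zu'$. Then $\eta\otimes zw'\in\operatorname{Im}\mathcal A_Y$ for every $z$. This contradicts (12) for $Y$. ■

**Proof of Proposition 5:** Take a partition with $q\ge2$. Every node of $\mathbb B(\mathcal P)$ has degree at least two. Let the *root* be $o$ if $o$ is a junction, and otherwise the part containing $o$. Let $\delta$ be its degree.

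Call the root and all nodes of degree at least three *principal*, and let $b$ be the number of principal nodes other than the root. The principal nodes cut $\mathbb B(\mathcal P)$ into $\gamma+b$ paths, possibly closed, whose inner nodes are not principal. Counting the ends of these paths gives $2(\gamma+b)\ge3b+\delta$, so $b\le2\gamma-\delta$.

Suppose an inner junction $v$ of such a path lies between two inner parts, whose other junctions are $x$ and $z$. Neither part is the root, and $v\ne o$. If $o\notin\{x,z\}$, deleting $x$ and $z$ would separate $v$ from $o$. So $v$ is two steps along the path from an end at the root.

Each path therefore has at most one inner part, plus one more for each of its ends at the root. At most $b+1$ parts are principal. Hence
$$q\le(b+1)+(\gamma+b)+\delta,$$
and $q-1\le\gamma+2b+\delta\le5\gamma-\delta<5\gamma$. ■
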